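# About the risk of Bayes estimators beyond Kullback–Leibler neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé (2015) bounds the Hellinger risk of Bayes estimators by a complexity term plus an average of Kullback–Leibler divergences. We prove a stronger non-asymptotic bound, valid for the whole posterior. Its bias term is always finite, and correlation inequalities allow the average over the prior to be taken inside the logarithm.

We then study two situations. When only metric information on the model and the prior is available, we find the exact order of the worst-case risk, which is larger than the usual one. In regression with irregular errors, where all divergences between distinct elements of the model may be infinite, we show that uniform, random series and Gaussian priors nevertheless achieve the usual rates, with no logarithmic loss.

## 1 Introduction

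This paper strengthens the main risk bound of Birgé (2015) and determines how far such a bound can go when it uses only the metric structure of the problem. Throughout, the prior is given and the posterior is the ordinary one.

We observe $\mathbf X=(X_1,\dots,X_n)$, an i.i.d. sample from an unknown distribution $P$. The model is a family $\{P_t=f_t\cdot\mu,\ t\in S\}$, with $\mu$ $\sigma$-finite and $f_t(x)$ jointly measurable. We write $P=p\cdot\mu$; if necessary, we add the singular part of $P$ to $\mu$ and let the $f_t$ vanish there. The Hellinger distance is given by $h^2(P,P_t)=\frac12\int(\sqrt p-\sqrt{f_t})^2d\mu$, and $h(t,u)=h(P_t,P_u)$. The Kullback–Leibler divergence $K$ satisfies $K\ge2h^2$.

A prior $\nu$ on $S$ leads to the posterior $\overline\nu(dt)\propto\prod_if_t(X_i)\,\nu(dt)$. We set $\overline\nu=\nu$ if the normalizing constant is zero or infinite. A Bayes estimator $\widetilde s$ is a measurable minimizer of $u\mapsto\int\ell(h(u,t))\,d\overline\nu(t)$. As in Birgé (2015), $\ell$ is nondecreasing, vanishes only at $0$ and satisfies, for some positive $a',B',\delta'$,
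$$x^{\delta'}\ell(z)\le\ell(xz)\le a'e^{B'x^2}\ell(z)\qquad\text{for }2\le x\le1/z.\tag{1.1}$$

Let $s\in S$ and let $B$ be the Hellinger ball with center $s$ and radius $2^{-J_1}$. Under conditions recalled in Section 3.1, Theorem 3 of Birgé (2015) states that
$$\mathbb E\left[h^2(\widetilde s,s)\right]\le C(a',\delta')\left(4^{-J_1}+K_n\right),\qquad K_n=\frac1{\nu(B)}\int_BK(P,P_t)\,d\nu(t).\tag{1.2}$$
The term $K_n$ can be infinite even if $P=P_s$, for instance in regression with uniform errors. His Theorem 2 avoids it, but only for models of bounded dimension with $h(P,P_s)<1/\sqrt{8n}$.

The general results of Ghosal, Ghosh and van der Vaart (2000), Shen and Wasserman (2001) and Zhang (2006) also need prior mass on Kullback–Leibler neighbourhoods. So do those of Reiss and Schmidt-Hieber (2020) for one-sided support boundaries. Kaji (2026) characterizes the pairs for which $h^2$ controls $K$, which cannot help when $K=+\infty$. Kleijn (2021) replaces the neighbourhoods by remote contiguity, an asymptotic condition on mixtures of $n$-fold products that remains to be checked in each model. Baraud and Birgé (2020) and Baraud (2024) obtain purely Hellinger bounds, but for substitutes of the posterior.

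The metric approach goes back to Le Cam (1973, 1982), and it gives suboptimal nonparametric rates. Le Cam (1986, end of Section 16.6) asked which features other than the metric structure could be used to refine it; see the account in Kleijn (2021).

We exhibit one such feature, namely positive correlation, under the prior, of the constraints imposed by the different observations. Theorem 1 replaces $K_n$ by a quantity that exploits this correlation and is computed from a single observation. It contains (1.2) as a special case. Section 4 shows that the losses of the metric approach are unavoidable in general. Section 5 shows that correlation removes them for standard priors in irregular regression. We make no attempt to optimize numerical constants.

**Some notations.** The closed Hellinger ball of $S$ with center $t$ and radius $r$ is $\mathcal B(t,r)$. We set $\mathcal R=\{2^{-j},\ j\ge0\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $\log_+=0\vee\log$. The index in $\mathbb P_s$ and $\mathbb E_s$ means that $P=P_s$. Constants $C$ may change from line to line. They are universal unless a dependence is indicated.

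## 2 A toy example

Let $X_i=(W_i,Y_i)$ with $Y_i=t(W_i)+\xi_i$, the errors $\xi_i$ being uniform on $[-1,1]$, and let the true function be $s=0$. The likelihood ratio of $t$ is
$$R_t=\prod_{i=1}^n\mathbf 1\{|\xi_i-t(W_i)|\le1\}.$$
It vanishes except with probability $(1-h^2(s,t))^n$. Jensen's inequality therefore gives no useful lower bound on $\int R_t\,d\nu(t)$. Le Cam's argument keeps only those $t$ for which $h^2(s,t)$ is of order $1/n$, and in a large model their prior mass is far too small.

Now set $a_i=1-|\xi_i|$, which is uniform on $[0,1]$. We have $R_t=1$ as soon as $t$ lies in all the symmetric slabs $\{|t(W_i)|\le a_i\}$. Let $\zeta$ be the law of a centered Gaussian process with standard deviation at most $\eta$ at each point, and let $Z$ be standard normal. The inequality of Šidák (1967) gives
$$\mathbb E_s\left[-\log\int R_t\,d\zeta(t)\right]\le-n\int_0^1\log\mathbb P[\eta|Z|\le a]\,da\le Cn\eta .$$
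Since $h^2(s,t)$ is typically at most of order $\eta$ under $\zeta$, this is the bound one would obtain if $K$ were comparable to $h^2$. When $n\eta$ is large, a given $t$ at this distance is almost certainly excluded by the data, yet enough of them survive. A similar use of Šidák's inequality in discrepancy theory is due to Gluskin (1989).

## 3 Concentration of the posterior distribution

We fix $s\in S$ and describe the posterior by the radius beyond which it has Gaussian tails:
$$\widehat r=\inf\left\{r\in\mathcal R\ \middle|\ \overline\nu\left(\mathcal B(s,r')^c\right)\le2e^{-nr'^2/256}\ \text{ for all }r'\in\mathcal R,\ r'\ge r\right\}.$$
This function of $\mathbf X$ is bounded by one, and its definition does not involve $P$. It controls the Bayes estimators through the following version of Birgé's Proposition 3.

**Lemma 1.** *For every sample and every loss satisfying (1.1),*
$$\int h^2(s,t)\,d\overline\nu(t)\le C\left(\widehat r^2+\frac1n\right)\qquad\text{and}\qquad h^2(\widetilde s,s)\le C(a',\delta')\left(\widehat r^2+\frac{B'+1}n\right).$$

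### 3.1 The assumption and the bias term

We choose a probability $\zeta=\psi\cdot\nu$ with $\int\psi^2d\nu<+\infty$, to be thought of as the prior localized near $s$. It is used only in the analysis. We set
$$m=\left(\int\psi^2d\nu\right)^{-1},\qquad H^2=\frac1{18n}\log\int\exp\left[18nh^2(P,P_t)\right]d\zeta(t).$$
If $\zeta=\nu(\cdot\,|B)$, then $m=\nu(B)$ and $H\le\sup_{t\in B}h(P,P_t)$.

**Assumption 1.** *There is $\varepsilon\ge n^{-1/2}$ with the following property. For each $r\in\mathcal R$ with $r\ge\varepsilon$, the set $F_r=\{t\,|\,r<h(s,t)\le2r\}$ is covered, up to a set of prior mass at most $me^{-nr^2/64}$, by $N_r$ balls of radius $r/2$ with centers in $F_r$, where*
$$N_r\,\nu(F_r)\le m\,e^{nr^2/16}.$$

This is weaker than the conditions of Birgé (2015). These involve a nonincreasing function $D\ge1$ such that, for $0<x\le1/4$,
$$\text{any $x$-separated subset of a ball of radius $4x$ has at most $e^{D(x)}$ points,}\tag{3.1}$$
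together with numbers $\gamma\in[1,4]$, $\beta_1\ge1$ and integers $1\le J\le J_1-2$ such that
$$\begin{gathered}\nu\left(\mathcal B(s,2^{k-J_1})\right)\le e^{\gamma^k\beta_1}\,\nu\left(\mathcal B(s,2^{-J_1})\right)\quad\text{for }3\le k\le J_1,\\ 4^{-J-3}n\ge\left(\gamma^{J_1-J+1}\beta_1/3\right)\vee D(2^{-J-1}).\end{gathered}\tag{3.2}$$
Indeed, take $\zeta=\nu(\cdot\,|\mathcal B(s,2^{-J_1}))$. The last inequality remains true when $J$ is replaced by any $j\in\{1,\dots,J\}$. For $r=2^{-j}$ it gives $\nu(F_r)\le me^{3nr^2/64}$, and a maximal $(r/2)$-separated subset of $F_r$ has at most $e^{nr^2/64}$ points. Hence Assumption 1 holds with $\varepsilon=2^{-J}$.

The bias term depends only on the places where $f_t$ is much smaller than $p$, through
$$v_t(x)=1\wedge\frac{4f_t(x)}{p(x)},\qquad\text{with }v_t(x)=1\text{ if }p(x)=0.$$

**Definition.** *A representation of $\zeta$ is a measurable map $\tau$ such that $\tau(\mathbf z,\mathbf u,\mathbf g)$ has distribution $\zeta$, where $\mathbf z,\mathbf u,\mathbf g$ are independent, $\mathbf z$ is arbitrary, $\mathbf u$ is a countable family of independent real variables and $\mathbf g$ is a centered Gaussian vector in a separable Banach space.*

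*A minorant is a measurable function $G$ such that*

- $0\le G(x,z,u,g)\le v_{\tau(z,u,g)}(x)$;
- *$G$ is nondecreasing in $u$ for the coordinatewise order;*
- *the sets $\{g\,|\,G(x,z,u,g)\ge c\}$ are closed, convex and symmetric.*

*With $\mathbf z$ independent of the sample, the associated bias is*
$$\Lambda(y)=\mathbb E\left[L(X_1,\mathbf z)\wedge y\right]\ \text{ for }1\le y\le+\infty,\qquad\text{where }L(x,z)=-\log\mathbb E\left[G(x,z,\mathbf u,\mathbf g)\right].$$

This puts no restriction on the model or the prior. One can always take $\mathbf z\sim\zeta$, $\tau=z$ and $G=v_z(x)$, which we call the *trivial minorant*. It satisfies
$$\Lambda(y)\le\int\left[K(P,P_t)\wedge8y\,h^2(P,P_t)\right]d\zeta(t).\tag{3.3}$$
To see this, note that $K(P,P_t)\ge\int(\varrho-1-\log\varrho)\,dP$ with $\varrho=f_t/p$, and that $\varrho-1-\log\varrho\ge\log_+(1/(4\varrho))$. Moreover $P(f_t<p/4)\le8h^2(P,P_t)$, since $(\sqrt p-\sqrt{f_t})^2\ge p/4$ on this set.

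For other minorants, the average over $\mathbf u$ and $\mathbf g$ is taken *before* the logarithm. Then $L$ can be small even though the $f_t$ vanish on sets of positive $P$-probability.

### 3.2 The main result

**Theorem 1.** *Let Assumption 1 hold and set $b^2=\varepsilon^2+h^2(P,P_s)+H^2$. For every distribution $P$, every representation of $\zeta$ and every minorant,*
$$\mathbb E\left[\widehat r^2\right]\le C\left(b^2+\Lambda(n)\right)\tag{3.4}$$
*and, for all $y\ge1$,*
$$\mathbb P\left[\widehat r^2>C\left(b^2+\frac yn\right)\right]\le2e^{-y}+\frac{2n\Lambda(y)}y.\tag{3.5}$$

**Interpretation.** Assume (3.1) and (3.2), take $\zeta=\nu(\cdot\,|\mathcal B(s,2^{-J_1}))$ and use the trivial minorant.

Birgé's Theorem 3 corresponds to $J=J_1-2$. Since $h^2(P,P_s)\le2\cdot4^{-J_1}+2\int h^2(P,P_t)\,d\zeta$, we get
$$\mathbb E\left[\widehat r^2\right]\le C\left(4^{-J_1}+\int\left[K(P,P_t)\wedge nh^2(P,P_t)\right]d\zeta(t)\right).$$
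His condition on the loss implies $B'\le4^{-J_1}n$, so (1.2) follows from Lemma 1. We also obtain concentration of the posterior under the true distribution.

In his Theorem 2, $h(P,P_s)=\kappa/\sqrt{2n}$ and $2^{-J_1}\le c/(2\sqrt n)$ with $c\le1/2$. Then (3.5) with $y=2\log(1/c)$ gives his radius up to a universal factor. The exceptional probability is at most $16(\kappa^2+c^2)$, in place of $\kappa+c$.

## 4 The case of purely metric information

Without further structure, we use the trivial minorant.

**Theorem 2.** *Let (3.1) hold.*

*(i) If $D\le d$ and $\nu(\mathcal B(s,2r))\le e^d\nu(\mathcal B(s,r))$ for all $r>0$, then for every $P$,*
$$\mathbb E\left[\widehat r^2\right]\le Cd\left(K(P,P_s)+\frac{\log(ed)}n\right).$$

*(ii) If $D(x)\le Mx^{-\delta}$ and $\nu(\mathcal B(s,x))\ge\exp[-Mx^{-\delta}]$ for all $x$, with $M\ge1$ and $0<\delta<2$, then*
$$\mathbb E_s\left[\widehat r^2\right]\le C(M,\delta)\,n^{\delta/2-1}.$$

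For $P=P_s$ the proof is essentially Le Cam's localization at scale $n^{-1/2}$. Unlike (1.2), part (i) needs a finite divergence at the single point $s$. One might hope for $K(P,P_s)+d/n$ in (i) and for $n^{-2/(2+\delta)}$ in (ii). In fact, both bounds are sharp.

**Proposition 1.** *Let $\ell(z)=z^2$.*

*(i) Let $d\ge100$ and $K_0\ge0$ satisfy $d(K_0+n^{-1}\log d)\le1$. There exist a model and a prior as in Theorem 2(i), and $P$ with $K(P,P_s)\le K_0$, such that*
$$\mathbb P\left[h^2(\widetilde s,s)\ge\frac d{96}\left(K_0+\frac{\log d}n\right)\right]\ge\frac12.$$

*(ii) Let $\delta>0$ and $n\ge n_0(\delta)$. There exist a model and a prior satisfying the entropy and mass conditions of Theorem 2(ii) with $M=5$, such that*
$$\mathbb P_s\left[h^2(\widetilde s,s)\ge\left(1\wedge n^{\delta/2-1}\right)/8\right]\ge1/2.$$
*For $\delta\ge2$ they do not depend on $n$, so that $\widetilde s$ is inconsistent.*

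*Proof:* Let $S=[0,1]\cup\{*\}$ and $s=0$. For $t\in[0,1]$ let $P_t=\mathcal U[t,t+1]$, and let $P_*=(1-a)P_0+a\,\mathcal U[2,3]$ with $0<a\le1/2$. For $t,t'\in[0,1]$,
$$h^2(t,t')=|t-t'|,\qquad a/2\le h^2(t,*)=1-(1-t)\sqrt{1-a}\le a+t.$$
An $x$-separated subset of a ball of radius $4x$ thus has at most $66$ points, and (3.1) holds with $D=5$. Given a probability $\nu_0$ on $[0,1]$ with distribution function $F$, take $\nu$ proportional to $\nu_0+F(a)\delta_*$.

Suppose that all observations lie in $(0,1]$ and let $\xi$ be the smallest. The likelihood is $\mathbf 1\{t\le\xi\}$ at $t\in[0,1]$, and $(1-a)^n\ge e^{-2na}$ at $*$. If
$$\log\left[F(a)/F(\xi)\right]\ge2na+\log9,\tag{4.1}$$
then $\xi\le a$ and $\overline\nu(\{*\})\ge0.9$. The posterior loss is then at most $0.2a$ at $*$ and at least $0.45a$ elsewhere. Hence $\widetilde s=*$ and $h^2(\widetilde s,s)\ge a/2$.

For (i), take $F(t)=t^{d/3}$. The unnormalized mass of $\mathcal B(s,r)$ lies between $F(r^2)$ and $(1+2^{d/3})F(r^2)$, so the doubling ratio is at most $2^{d+1}\le e^d$. Set $\lambda=(nK_0/2-1)\vee0$. Let $P=P_0$ if $\lambda=0$, and otherwise
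$$P=(1-n^{-1})P_0+n^{-1}\,\mathcal U[0,e^{-\lambda}/n],\qquad\text{so that}\quad K(P,P_0)\le\frac2n\log(1+e^\lambda)\le K_0.$$
In both cases $\xi\le e^{-\lambda}/n$ with probability at least $1-1/e$. Choose $na=d(\lambda+\log d)/24$, so that $na\ge\sqrt d$ and $a\le1/2$. On this event the left-hand side of (4.1) is at least $(d/3)(\lambda+\log(na))\ge4na$, and (4.1) holds. Finally $a/2\ge d(nK_0+\log d)/(96n)$.

For (ii), take $F(t)=\exp[1-t^{-\delta/2}]$ and $a=(1\wedge n^{\delta/2-1})/4$. Then $\nu(\mathcal B(s,x))\ge F(x^2)/2\ge\exp[-x^{-\delta}]$ for $x\le1$. When $\xi\le1/n$, the left-hand side of (4.1) is at least $n^{\delta/2}-a^{-\delta/2}=(1-o(1))n^{\delta/2}$, while $2na\le n^{\delta/2}/2$. ∎

For $t\in[0,1]$, the likelihood ratio of one observation equals $0$ with $P_s$-probability $h^2(s,t)$ and $1$ otherwise, exactly as in the toy example. The two situations differ in how these zeros are arranged as $t$ varies. Nontrivial minorants record this information.

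## 5 Convergence of Bayes estimators in irregular regression

### 5.1 Preliminary considerations

Let $X_i=(W_i,Y_i)$. Under $P_t$, the variable $W_i$ has an arbitrary fixed distribution $P_W$ on a compact metric space $\mathscr W$, and $Y_i$ has conditional distribution $Q_{t(W_i)}$. Here $\{Q_\theta,\ \theta\in\mathbb R\}$ has jointly measurable densities $q_\theta(y)$, so that $f_t(w,y)=q_{t(w)}(y)$. The posterior does not depend on $P_W$. We denote the norm of $\mathbb L_2(P_W)$ by $\|\cdot\|$.

**Assumption 2.** *There exist $A>0$ and $\alpha\in(0,2]$ such that:*

*(a) $h^2(Q_\theta,Q_{\theta'})\le A|\theta-\theta'|^\alpha$ for all $\theta,\theta'$;*

*(b) for some measurable $a(\theta,y)\in[0,+\infty]$, we have $q_{\theta'}(y)\ge q_\theta(y)/2$ whenever $|\theta'-\theta|\le a(\theta,y)$, and $Q_\theta[a(\theta,\cdot)\le x]\le Ax^\alpha$ for all $\theta$ and all $x>0$.*

By Jensen's inequality, (a) implies
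$$h^2(t,u)\le A\|t-u\|^\alpha.\tag{5.1}$$

If each function $\theta\mapsto q_\theta(y)$ is unimodal, then (b) follows from (a), with $192A$ in place of $A$. Indeed, let $a(\theta,y)$ be the supremum of the numbers $2^j$, $j\in\mathbb Z$, for which $q_{\theta\pm2^j}(y)\ge q_\theta(y)/2$ for both signs, or $0$ if there is none. If $a(\theta,y)\le x$, this inequality fails for the $2^j$ in $(x,2x]$. It remains to use $Q_\theta[q_{\theta'}<q_\theta/2]\le24h^2(Q_\theta,Q_{\theta'})$. For unimodal errors, Assumption 2 is therefore a condition on Hellinger distances alone.

Basic examples are the translation families with error density
$$q(y)\propto(1-y^2)^{\alpha-1}\mathbf 1\{|y|<1\},\qquad0<\alpha<2.\tag{5.2}$$
Here $h^2(Q_\theta,Q_{\theta'})$ is of order $1\wedge|\theta-\theta'|^\alpha$; see Ibragimov and Has'minskii (1981). On the support, one can take $a(\theta,y)=c(\alpha)(1-|y-\theta|)$. In these models $K(P_t,P_u)=+\infty$ whenever $P_t\ne P_u$.

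### 5.2 Application to uniform priors

The next two priors fall within Birgé's framework. With the errors (5.2) and $P=P_s$, however, (1.2) is void.

**Theorem 3.** *Let Assumption 2 hold.*

*(i) Let $\nu$ be uniform on the unit ball $S$ of a $d$-dimensional space of continuous functions normed by $\|\cdot\|$. Assume that $h^2(t,u)\ge A'\|t-u\|^\alpha$ on $S$, with $A'>0$. If $\|s\|\le1/2$, then for every $P$,*
$$\mathbb E\left[\widehat r^2\right]\le C(\alpha)\left(K(P,P_s)+\frac dn\log\frac{eA}{A'}\right).$$

*(ii) Let $\beta,k>0$ and $M\ge1$. Let $\chi_{j,l}$, for $j\ge0$ and $1\le l\le M2^{jk}$, be measurable functions with $|\chi_{j,l}|\le2^{-j\beta}$. Assume that, for each $j$, at most $M$ of them are nonzero at any given point. Let $S$ consist of the coefficient sequences of the series $t=\sum t_{j,l}\chi_{j,l}$ with $|t_{j,l}|\le1$, and let $\nu$ make the coefficients independent and uniform. Then for every $s\in S$,*
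$$\mathbb E_s\left[\widehat r^2\right]\le C(A,\alpha,\beta,k,M)\,n^{-\alpha\beta/(\alpha\beta+k)}.$$

When $A/A'$ is bounded, part (i) removes both losses of Theorem 2(i): the factor $d$ in the bias and the factor $\log d$ in the variance. In part (ii) the metric exponent is $\delta=2k/(\alpha\beta)$. The rate obtained is $n^{-2/(2+\delta)}$ for every $\delta>0$, including the range where metric information does not guarantee consistency.

### 5.3 Application to Gaussian priors

Let $\nu$ be a centered Gaussian distribution on $S=\mathcal C(\mathscr W)$, with reproducing kernel Hilbert space $\mathbb H$. Set $\varphi(\eta)=-\log\nu(\|t\|\le\eta)$.

**Theorem 4.** *Let Assumption 2 hold and let $P$ be arbitrary.*

*(i) For every such prior, every $s\in\mathbb H$ and every $\eta>0$,*
$$\mathbb E\left[\widehat r^2\right]\le C(\alpha)\left(K(P,P_s)+A\eta^\alpha+\frac{\varphi(\eta)+\|s\|_{\mathbb H}^2+1}n\right).$$

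*(ii) Let $\nu$ be the Matérn prior on $[0,1]^k$, with spectral density $(1+|\lambda|^2)^{-\beta-k/2}$, $\beta>0$. If $s$ has $\beta$-Hölder norm at most $R$, then*
$$\mathbb E\left[\widehat r^2\right]\le C(A,\alpha,\beta,k,R)\left(K(P,P_s)+n^{-\alpha\beta/(\alpha\beta+k)}\right).$$

Part (i) is an analogue of the bounds of van der Vaart and van Zanten (2008, 2011) which requires no prior mass on Kullback–Leibler neighbourhoods. In part (ii), $s$ need not belong to $\mathbb H$. It cannot be replaced by a fixed approximation in $\mathbb H$, since the resulting divergence may be infinite. We use a random approximation instead, so the proof involves both $\mathbf u$ and $\mathbf g$.

For a uniform design and the errors (5.2), the rate in (ii) is the minimax one. This is the usual consequence of Assouad's lemma with $2^{Jk}$ bumps of height of order $2^{-J\beta}$. For example, with uniform errors, the Ornstein–Uhlenbeck prior achieves the optimal squared Hellinger risk $n^{-1/3}$ over $\frac12$-Hölder balls on $[0,1]$.

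## 6 Proofs

### 6.1 Known inequalities

We use the following results.

**(A)** Le Cam (1986, Lemma 2, p. 477). If the probability $\pi$ is carried by $\mathcal B(t_0,r_1)$ and $h(P,P_{t_0})\ge r_1+r_2$ with $r_2>0$, then the Hellinger affinity between $P^{\otimes n}$ and $\int P_t^{\otimes n}d\pi(t)$ is at most $e^{-nr_2^2}$.

**(B)** Harris (1960); Esary, Proschan and Walkup (1967). Bounded nonnegative nondecreasing functions $G_1,\dots,G_n$ of independent real variables satisfy $\mathbb E[\prod G_i]\ge\prod\mathbb E[G_i]$. The case of countably many variables follows by martingale convergence.

**(C)** Royen (2014). If $\mathbf g$ is centered Gaussian and $E_1,\dots,E_n$ are closed, convex and symmetric, then $\mathbb P[\mathbf g\in\bigcap E_i]\ge\prod\mathbb P[\mathbf g\in E_i]$. This extends to separable Banach spaces, where such sets are countable intersections of symmetric slabs. Our applications need only Šidák's case of slabs.

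**(D)** For probabilities $Q,Q'$ and measurable $\phi\ge0$, $\int\phi\,dQ'\le K(Q',Q)+\log\int e^\phi dQ$. This classical inequality plays the role of Barron's lemma in Birgé (2015).

### 6.2 Proof of Theorem 1

Set $R_t=\prod_i(f_t/p)(X_i)$ and $I(E)=\int_ER_t\,d\nu(t)$. Then $\mathbb E[I(E)]\le\nu(E)$, so $I(S)<+\infty$ a.s.

*The numerator.* We sum square roots, as in Walker, Lijoi and Prünster (2007). Let $r_0=\varepsilon\vee4h(P,P_s)\vee16n^{-1/2}$ and let $r\in\mathcal R$, $r\ge r_0$. Partition $F_r$ into the exceptional set of Assumption 1 and sets $E_1,\dots,E_{N_r}$, each contained in one of the covering balls.

The centers of these balls are at distance at least $3r/4$ from $P$. Hence (A) gives $\mathbb E\sqrt{I(E_j)}\le\sqrt{\nu(E_j)}\,e^{-nr^2/16}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{I(F_r)/m}\le e^{-nr^2/128}+\sqrt{N_r\nu(F_r)/m}\;e^{-nr^2/16}\le2e^{-nr^2/128}.$$
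Define $\Sigma=\sum_{r\in\mathcal R,\,r\ge r_0}e^{nr^2/256}\sqrt{I(F_r)/m}$. Then
$$\mathbb E[\Sigma]\le2\sum_{j\ge0}e^{-4^j}<1\qquad\text{and}\qquad I(F_r)\le m\Sigma^2e^{-nr^2/128}\ \text{ for }r\ge r_0.\tag{6.1}$$

*Splitting the denominator.* We truncate the likelihood ratios from below, a device of Wong and Shen (1995); the level $1/4$ and the next computation also appear in Kaji (2026). Set
$$U_t=\prod_i\left[(f_t/p)(X_i)\vee\tfrac14\right]^{-1},\qquad V_t=\prod_iv_t(X_i)=R_tU_t,$$
and let $U=\int U_t\,d\zeta$ and $V=\int V_t\,d\zeta$. For $\varrho\ge0$ and $c=\varrho\vee\frac14$,
$$\frac1c=2-c+(1-\sqrt c)^2\left(1+\frac1{\sqrt c}\right)^2\le2-\varrho+9(1-\sqrt\varrho)^2.$$
With $\varrho=f_t/p$, the $P$-integral of the right-hand side is
$$1+P_t(p=0)+9\int_{p>0}\left(\sqrt p-\sqrt{f_t}\right)^2d\mu\le1+18h^2(P,P_t).$$
Therefore
$$\mathbb E[U]\le e^{18nH^2}.\tag{6.2}$$
Since $V_t\le1$, Hölder's inequality gives
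$$V\le\int V_t^{1/3}d\zeta=\int(R_t/\psi)^{1/3}\,\psi^{1/3}\,U_t^{1/3}\,d\zeta\le\left[I(S)\,U/m\right]^{1/3}.\tag{6.3}$$

*The correlation step.* Fix $x_1,\dots,x_n$ and $z$, and write $G_i=G(x_i,z,\cdot,\cdot)$. For fixed $u$, write $G_i=\int_0^1\mathbf 1\{G_i\ge c\}\,dc$ and apply (C). This yields
$$\mathbb E\Big[\prod_iG_i(u,\mathbf g)\Big]\ge\prod_i\mathbb E\left[G_i(u,\mathbf g)\right].$$
The factors on the right are nondecreasing in $u$. By (B), $\mathbb E[\prod_iG_i(\mathbf u,\mathbf g)]\ge\exp[-\sum_iL(x_i,z)]$. Integrating over $\mathbf z$, we obtain
$$V\ge\mathbb E\Big[\exp\Big(-\sum_iL(X_i,\mathbf z)\Big)\Big|\,\mathbf X\Big].$$

Let $T=-\log V\in[0,+\infty]$ and $y\ge1$. By concavity of $x\mapsto x^{1/y}$,
$$1-e^{-T/y}\le\mathbb E\Big[1-\exp\Big(-\frac1y\sum_iL(X_i,\mathbf z)\Big)\Big|\,\mathbf X\Big]\le\frac1y\sum_i\mathbb E\left[L(X_i,\mathbf z)\wedge y\,\middle|\,\mathbf X\right].$$
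Since $x\wedge1\le2(1-e^{-x})$, it follows that
$$\mathbb E[T\wedge y]\le2n\Lambda(y).\tag{6.4}$$

*Conclusion.* Set $\Theta=2\log_+\Sigma+\log_+U+3T$. If $T<+\infty$, then $I(S)>0$, and (6.1) and (6.3) give $\overline\nu(F_r)\le\exp[\Theta-nr^2/128]$ for $r\ge r_0$. For every $r\in\mathcal R$ with $r^2\ge r_0^2+256\Theta/n$, we thus have
$$\overline\nu\left(\mathcal B(s,r)^c\right)\le\sum_{j\ge0}e^{-4^jnr^2/256}\le2e^{-nr^2/256}.$$
Consequently
$$\widehat r^2\le1\wedge\left(4r_0^2+1024\,\Theta/n\right),$$
and this also holds when $T=+\infty$.

By (6.1), (6.2) and Markov's inequality, each of the events $\{\log_+\Sigma>y\}$ and $\{\log_+U>18nH^2+y\}$ has probability at most $e^{-y}$, for all $y>0$. By (6.4), $\mathbb P[T>y]\le2n\Lambda(y)/y$ for $y\ge1$. This proves (3.5).

The same bounds give $\mathbb E[\log_+\Sigma]\le1$ and $\mathbb E[\log_+U]\le18nH^2+1$. Using (6.4) with $y=n$, we get $\mathbb E[\Theta\wedge n]\le3+18nH^2+6n\Lambda(n)$, which proves (3.4). ∎

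### 6.3 Proof of Lemma 1

Let $z$ be the smallest number $2^j$, $j\in\mathbb Z$, such that $z\ge\widehat r$ and $nz^2/256\ge4B'+2$. There is nothing to prove if $z\ge1$. Otherwise $\overline\nu(\mathcal B(s,2^jz)^c)\le2\exp[-4^j(4B'+2)]$ for all $j\ge0$. Hence $\overline\nu(\mathcal B(s,z))\ge1/2$ and, by (1.1),
$$\int\ell(h(s,t))\,d\overline\nu(t)\le\ell(z)\Big[1+2a'\sum_{j\ge0}e^{-2\cdot4^j}\Big]\le(1+a')\ell(z).$$
The case $\ell(z)=z^2$ gives the first assertion. If $h(u,s)=(x+1)z$ with $x\ge2$, the posterior loss of $u$ is at least $\ell(xz)/2\ge x^{\delta'}\ell(z)/2$. Therefore $h(\widetilde s,s)\le[3+(2+2a')^{1/\delta'}]z$. ∎

### 6.4 Proof of Theorem 2

First let $P=P_s$. For $0<c\le1$, take $\zeta=\nu(\cdot\,|\mathcal B(s,\sqrt{c/n}))$, the trivial minorant and $y=\log(e/c)$. Then $H^2\le1/n$, and (3.3) and (3.5) give
$$\mathbb P_s\left[n\widehat r^2>C\left(n\varepsilon^2+\log(e/c)\right)\right]\le17c\tag{6.5}$$
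for any $\varepsilon$ satisfying Assumption 1.

In case (i), iterating the doubling condition gives $\log[N_r\nu(F_r)/m]\le d[3+\log(nr^2/c)]$ when $nr^2\ge1$. We may thus take $n\varepsilon^2=Cd\log(ed/c)$. By (6.5), for a universal $C_0$, the variable
$$\phi=0\vee\frac12\left(\frac{n\widehat r^2}{C_0d}-\log(ed)\right)$$
satisfies $\mathbb P_s[\phi>x]\le17e^{-2x}$ for $x\ge0$, so that $\mathbb E_s[e^\phi]\le18$. For arbitrary $P$, (D) gives $\mathbb E[\phi]\le nK(P,P_s)+\log18$, which is the claim.

In case (ii), $\log(N_r/m)\le5M(n/c)^{\delta/2}$ when $nr^2\ge1$, so we may take $n\varepsilon^2=80M(n/c)^{\delta/2}$. Then (6.5) yields
$$\mathbb P_s\left[\widehat r^2>C(M,\delta)\,n^{\delta/2-1}x\right]\le17x^{-2/\delta}\qquad\text{for }x\ge1.$$
This tail is integrable because $\delta<2$. ∎

### 6.5 A minorant for regression

**Lemma 2.** *Let Assumption 2 hold, with $\eta>0$ and $\kappa\ge0$. Consider a representation in which $\mathbf g$ takes its values in a closed subspace of $\mathcal C(\mathscr W)$, with $\mathbb E\|\mathbf g\|^2\le3\eta^2$. Assume that*
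$$|\tau(z,u,g)(w)-s(w)|\le|g(w)|+\Delta(w,u),$$
*where $\Delta$ is measurable, takes its values in $[0,\eta]$ and is nonincreasing in $u$. Assume also that one of the following holds for all $w$ and all $x\in(0,1]$:*

*(a) $\mathbb P[\Delta(w,\mathbf u)\le x\eta]\ge(x/2)^\kappa$;*

*(b) $P=P_s$ and $\mathbb P[\Delta(w,\mathbf u)\le x\eta]\ge\exp[-\kappa\log^2(2/x)]$.*

*Then there is a minorant with $\Lambda(+\infty)\le C(\alpha,\kappa)\left[K(P,P_s)+A\eta^\alpha\right]$.*

*Proof:* For an observation $(w,y)$, write $a=a(s(w),y)$ and set
$$G=\left[1\wedge\frac{2f_s}p(w,y)\right]\mathbf 1\{|g(w)|\le a/2\}\,\mathbf 1\{\Delta(w,u)\le a/2\}.$$
When both indicators equal one, $f_\tau(w,y)\ge f_s(w,y)/2$. Hence $G$ is a minorant. By independence, $L=L_0+L_1+L_2$, with one term for each factor. Since $\log_+(1/(2\varrho))\le2(\varrho-1-\log\varrho)$, we have $\int L_0\,dP\le2K(P,P_s)$.

Let $\sigma^2(w)=\mathbb E[\mathbf g(w)^2]$, so that $\int\sigma^\alpha dP_W\le3\eta^\alpha$. With $Z$ standard normal,
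$$L_1=\phi_1(a/\sigma(w)),\qquad\phi_1(x)=-\log\mathbb P[|Z|\le x/2],$$
and $L_1=0$ if $\sigma(w)=0$. Moreover $L_2\le\phi_2(a/\eta)$, where $\phi_2$ vanishes on $[2,+\infty]$. On $(0,2)$ it equals $\kappa\log(4/x)$ in case (a) and $\kappa\log^2(4/x)$ in case (b).

For any nonincreasing $\phi\ge0$ and any $c>0$, Assumption 2(b) applied to the level sets of $\phi$ gives
$$\int\phi\left(a(\theta,y)/c\right)dQ_\theta(y)\le Ac^\alpha\int_0^\infty\phi(x)\,\alpha x^{\alpha-1}dx.\tag{6.6}$$
The last integral is finite for $\phi_1$ and $\phi_2$, which settles case (b).

In case (a), let $\lambda=\alpha/(2+2\kappa)$. The functions $e^{\lambda\phi_i}-1$ are $O(x^{-\alpha/2})$ at zero and decrease faster than any power at infinity. By (6.6), $\int e^{\lambda L_i}dP_s\le1+C(\alpha,\kappa)A\eta^\alpha$ for $i=1,2$. We conclude with (D). ∎

### 6.6 Proof of Theorem 3

*(i)* Define $\eta$ by $A\eta^\alpha=d/n$. If $\eta>1/2$, then (5.1) gives $h^2(s,t)\le16d/n$ on $S$. Hence $\widehat r^2\le64d/n$ and we are done. Otherwise, let $\zeta$ be uniform on $\{\|t-s\|\le\eta\}\subset S$. Then $m=\eta^d$ and $H\le h(P,P_s)+\sqrt{d/n}$.

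Let $\mathbf g$ be Gaussian with covariance $(e\eta^2/d)\,\mathrm{Id}$, and set $\Gamma(x)=\mathbb P[\|\mathbf g\|\le x]$. The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Bounding the density of $\mathbf g$ by its maximum therefore gives $\Gamma(x)\le(x/\eta)^d$. The map
$$\tau(g)=s+\eta\,\Gamma(\|g\|)^{1/d}\,g/\|g\|,\qquad\tau(0)=s,$$
represents $\zeta$ and satisfies $|\tau(g)-s|\le|g|$ pointwise. Lemma 2(a) applies with $\Delta=0$ and $\kappa=0$.

The set $F_r$ lies in a Euclidean ball of radius $(4r^2/A')^{1/\alpha}$. By (5.1) and comparison of volumes,
$$\frac{\nu(F_r)}m\le\left(\frac{4Anr^2}{A'd}\right)^{d/\alpha},\qquad N_r\le\left[1+2\left(\frac{16A}{A'}\right)^{1/\alpha}\right]^d.$$
Assumption 1 thus holds with $n\varepsilon^2=C(\alpha)\,d\log(eA/A')$, and (3.4) concludes.

*(ii)* Here constants depend on $A,\alpha,\beta,k,M$. Choose $J$ with $2^J\le n^{1/(\alpha\beta+k)}<2^{J+1}$ and set
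$$B_s=\left\{t\in S\ \middle|\ |t_{j,l}-s_{j,l}|\le2^{-(J-j)(\beta+1)}\text{ for all }j\le J\text{ and all }l\right\}.$$
Then
$$-\log\nu(B_s)\le M\sum_{j\le J}2^{jk}\left[1+(J-j)(\beta+1)\right]\le C2^{Jk}.$$
For $t\in B_s$, the contribution of level $j$ to $\Delta=\sum|t_{j,l}-s_{j,l}|\,|\chi_{j,l}(w)|$ is at most
$$c_j=2M\,2^{-J\beta}\,2^{-|j-J|(\beta\wedge1)}.$$
Set $\eta=\sum_jc_j$, which is of order $2^{-J\beta}$. Then $B_s\subset\mathcal B(s,\sqrt{A\eta^\alpha})$.

These facts hold for every center in $S$. By disjointness of balls, an $(r/2)$-separated set has at most $\exp[C2^{Jk}]$ points when $r\ge4\sqrt{A\eta^\alpha}$. With $\zeta=\nu(\cdot\,|B_s)$, Assumption 1 holds with $\varepsilon^2=C(\eta^\alpha+2^{Jk}/n)$, and $H^2\le A\eta^\alpha$.

Under $\zeta$ the coefficients are independent, and $t_{j,l}$ is uniform on an interval containing $s_{j,l}$. We represent $\zeta$ with $\mathbf g=0$, $\mathbf u_{j,l}=-|t_{j,l}-s_{j,l}|$, and independent uniform variables $\mathbf z$ which select the signs. Then $\Delta$ is nonincreasing in $u$.

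Fix $w$ and $x\in(0,1]$. The levels with $|j-J|>C\log(2/x)$ contribute at most $x\eta/2$ to $\Delta$. The other levels contain at most $C\log(2/x)$ indices with $\chi_{j,l}(w)\ne0$. For each of these, $|\mathbf u_{j,l}|$ is at most $x/2$ times its maximal value with probability at least $x/2$. If this happens for all of them, then $\Delta\le x\eta$. Hence Lemma 2(b) applies, and (3.4) gives the bound $C(2^{-J\alpha\beta}+2^{Jk}/n)$. ∎

### 6.7 Proof of Theorem 4

*A general bound.* Suppose that we have a random function $\mathbf s'=s'(\mathbf u)$ which belongs a.s. to a countable subset of $\mathbb H$ and satisfies
$$|s'(u)(w)-s(w)|\le\Delta(w,u),\qquad\mathbb E\left[\exp\|\mathbf s'\|_{\mathbb H}^2\right]\le e^{b_0},\tag{6.7}$$
with $\Delta$ as in Lemma 2(a). Set $\omega=nA\eta^\alpha+\varphi(\eta)+b_0+1$. We shall prove that
$$\mathbb E\left[\widehat r^2\right]\le C(\alpha,\kappa)\left[K(P,P_s)+\omega/n\right].\tag{6.8}$$
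Part (i) is the case $\mathbf s'=s$, $\Delta=0$, $\kappa=0$.

Let $\lambda=72\omega/\eta^2$ and let $\mathbf g$ have distribution proportional to $e^{-\lambda\|t\|^2}\nu(dt)$. Being a quadratic tilt of $\nu$, this distribution is centered Gaussian. Its normalizing constant is at least $e^{-\lambda\eta^2-\varphi(\eta)}\ge e^{-73\omega}$. Hence its density with respect to $\nu$ is at most $e^{73\omega}$, and $\mathbb E[e^{\lambda\|\mathbf g\|^2}]\le e^{73\omega}$. By Jensen's inequality, $\mathbb E\|\mathbf g\|^2\le2\eta^2$.

Let $\zeta$ be the distribution of $\mathbf s'+\mathbf g$. Lemma 2(a) bounds $\Lambda$ as required. By the Cameron–Martin formula, the density of the translate of $\nu$ by $s'\in\mathbb H$ has second moment $\exp\|s'\|_{\mathbb H}^2$ under $\nu$. By convexity,
$$1/m\le e^{146\omega+b_0}\le e^{147\omega}.$$
For $t=\mathbf s'+\mathbf g$, (5.1) gives $h^2(s,t)\le2A\eta^\alpha(1+\|\mathbf g\|^2/\eta^2)$. Therefore
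$$18nh^2(P,P_t)\le36nh^2(P,P_s)+72\omega+\lambda\|\mathbf g\|^2,$$
and $H^2\le2h^2(P,P_s)+9\omega/n$.

We check Assumption 1 with $n\varepsilon^2=15000\,\omega$, using the sieve of van der Vaart and van Zanten (2008). For $r\ge\varepsilon$, set $y=147\omega+nr^2/64$ and $M=\sqrt{2\varphi(\eta)}+\sqrt{2y}$. Let $\mathbb H_M$ be the centered ball of radius $M$ in $\mathbb H$ and $\Phi$ the standard normal distribution function. The inequality of Borell (1975) gives
$$\nu\left(\mathbb H_M+\{\|t\|\le\eta\}\right)\ge\Phi\left(\Phi^{-1}(e^{-\varphi(\eta)})+M\right)\ge\Phi\left(\sqrt{2y}\right)\ge1-e^{-y},$$
and $e^{-y}\le me^{-nr^2/64}$.

By the Cameron–Martin formula and symmetry, a $\|\cdot\|$-ball of radius $\eta$ centered in $\mathbb H_M$ has prior mass at least $e^{-M^2/2-\varphi(\eta)}$. A maximal $2\eta$-separated subset of $\mathbb H_M$ therefore has $N\le e^{3\varphi(\eta)+2y}$ points, and
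$$\log(N/m)\le444\omega+nr^2/32\le nr^2/16.$$
The $\|\cdot\|$-balls of radius $3\eta$ around these points cover the sieve. By (5.1) their Hellinger diameter is at most $6\sqrt{\omega/n}\le r/2$. Each of them that meets $F_r$ is thus contained in a Hellinger ball of radius $r/2$ centered in $F_r$. Assumption 1 follows, and (3.4) gives (6.8).

*The Matérn prior.* Constants now depend on $A,\alpha,\beta,k,R$. We use two facts from van der Vaart and van Zanten (2011). First, $\varphi(\eta)\le C\eta^{-k/\beta}$, even for the uniform norm. Second, restriction to $[0,1]^k$ maps the Sobolev space $H^{\beta+k/2}(\mathbb R^k)$ continuously into $\mathbb H$.

Extend $s$ to $\mathbb R^k$ with Hölder norm at most $C$. Expand it in a compactly supported orthonormal wavelet basis of regularity larger than $\beta+k/2$. Let $s_Q$ be the sum of the terms attached to the dyadic cube $Q$ of level $j\ge0$, the scaling functions being included at level $0$. The function $s_Q$ is supported by $Q^*$, the concentric dilate of $Q$ by a fixed factor larger than one.

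We consider only the cubes for which $Q^*$ meets $[0,1]^k$. There are at most $C2^{jk}$ of them at level $j$, and each point belongs to at most $M_0$ sets $Q^*$ of a given level. The dilate of a cube is contained in the dilate of its parent. The wavelet coefficients of level $j$ are bounded by $C2^{-j(\beta+k/2)}$. The wavelet characterization of Sobolev norms (Meyer, 1992) then gives
$$\|s_Q\|_\infty\le C2^{-j\beta},\qquad\Big\|\sum_{Q\in\mathcal Q}s_Q\Big\|_{\mathbb H}^2\le C_1|\mathcal Q|\quad\text{for every finite family }\mathcal Q.\tag{6.9}$$

Choose $J$ as in Section 6.6. To each cube of level larger than $J$, attach an independent Bernoulli variable $\mathbf u_Q$ with mean $\pi_0=2^{-k-2}e^{-C_1}$. We *keep* all cubes of level at most $J$. We keep a deeper cube $Q$ if its parent is kept and $\mathbf u_Q=1$. Set
$$\mathbf s'=\sum_{Q\text{ kept}}s_Q,\qquad\Delta(w,\mathbf u)=\sum_{Q\text{ not kept}}|s_Q(w)|.$$
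Then $\Delta$ is nonincreasing in $u$, and the first part of (6.7) holds.

By (6.9), we can choose $\eta=C2^{-J\beta}$ such that, for every integer $l\ge0$, the levels larger than $J+l$ contribute at most $\eta2^{-l\beta}$ to $\Delta$. In particular $\Delta\le\eta$. With probability at least $\pi_0^{M_0l}$, we have $\mathbf u_Q=1$ for all cubes of levels $J+1,\dots,J+l$ with $w\in Q^*$. Since the dilates are nested, all these cubes are then kept, and $\Delta(w,\mathbf u)\le\eta2^{-l\beta}$. Taking $l=\lceil\beta^{-1}\log_2(1/x)\rceil$ proves the condition of Lemma 2(a), with
$$\kappa=M_0(1\vee\beta^{-1})\log_2(1/\pi_0).$$

It remains to bound $b_0$. Consider a kept cube of level at least $J$, and let $N^{(l)}$ be the number of its kept descendants in the next $l$ generations. We claim that $\mathbb E[e^{C_1N^{(l)}}]\le2$. This is clear for $l=0$. If it holds for $l$ and all cubes, then by independence of the subtrees issued from the children,
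$$\mathbb E\left[e^{C_1N^{(l+1)}}\right]\le\left(1+2\pi_0e^{C_1}\right)^{2^k}\le e^{1/2}<2.$$
Letting $l\to\infty$ shows that only finitely many cubes are kept, a.s. Together with (6.9) and the independence of the subtrees issued from level $J$, it also gives (6.7) with $b_0=C2^{Jk}$.

Finally $\omega\le C(n2^{-J\alpha\beta}+2^{Jk})\le Cn^{k/(\alpha\beta+k)}$, and part (ii) follows from (6.8). ∎
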